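# The Complexity of Mixed Equilibria in Primary Elections: NEXP-Hardness with Two Strategic Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Primary elections need not have pure equilibria, so a general prediction of their outcome must let voters randomise. We ask whether a given politician wins with positive probability in some exact mixed equilibrium. We work in the first-past-the-post model of Cleveland, de Keijzer and Polukarov, with two strategic voters, fixed behaviour for all other voters, and no participation costs. When the number of parties is part of the input and each has at most three politicians, we prove that the problem is NEXP-complete. This holds for Nash equilibria of simultaneous primaries and for subgame-perfect equilibria of sequential primaries. For a direct election the same question is NP-complete, so primaries are strictly harder without any complexity assumption. The pure and approximate versions of the sequential problem lie in PSPACE.

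**Keywords:** Computational social choice; primary elections; mixed equilibria; NEXP-completeness

## 1 Introduction

A primary ballot helps to choose a nominee, but the voter cares about who finally takes office. The value of her ballot therefore depends on the other primaries and on the general election. It also depends on coordination: two voters who both want to unseat an incumbent may fail by backing different challengers.

Cleveland, de Keijzer and Polukarov [3] model these decisions as a game. They argue that primaries make strategic reasoning fundamentally harder, and that the difficulty may act as a "complexity shield". Their evidence concerns the existence of pure equilibria, which they classify as $\Sigma_2^{\mathbf P}$-complete for simultaneous primaries and PSPACE-complete for sequential ones. They leave mixed strategies open.

Mixed equilibria always exist, so the question becomes who can win in one. For sequential primaries one might expect PSPACE again, since the game is short, each stage is small, and every nominee is announced. We show that the problem is hard for nondeterministic exponential time.

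**Our contribution.** Throughout, two voters are strategic, the others behave in a fixed way, and voting is free. We prove that recognising the politicians who can win in an exact mixed equilibrium is:

- NP-complete for a direct election (Section 4);
- NEXP-complete for simultaneous and for sequential primaries, given arbitrarily many parties of at most three politicians (Section 5);
- NEXP-hard on such primaries even if the politician either wins with probability $0.99$ in some equilibrium or never wins in any (Section 5).

Hardness for NP, $\Sigma_2^{\mathbf P}$ or PSPACE excludes efficient algorithms only under a conjecture. Our result excludes them outright, and it separates primaries from direct elections unconditionally. Exactness matters: the pure and approximate versions of the sequential problem are in PSPACE (Section 5.3).

*Complexity overview.* NEXP is the class of problems decidable nondeterministically in time $2^{\mathrm{poly}(\ell)}$ on inputs of length $\ell$. It contains PSPACE and EXP. The time hierarchy theorems give $\mathrm{P}\ne\mathrm{EXP}$ and $\mathrm{NP}\ne\mathrm{NEXP}$ [13, 17]. All our reductions are polynomial-time many-one reductions.

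## 2 Related Work

Borodin et al. [2] compare the welfare of primaries and direct elections. Faliszewski et al. [6] study the complexity of choosing party nominees. The closest work is [3]. We use its model and adapt its clause voters, but rely on none of its theorems.

For voters who move one at a time, Desmedt and Elkind [4] place equilibrium computation under plurality in PSPACE. Elkind [5] proves PSPACE-completeness when ballots are restricted. Outside voting, verifying a given subgame-perfect equilibrium of a finite-horizon concurrent game is also in PSPACE [15].

Questions about the supports of mixed equilibria of bimatrix games are NP-complete [7]. Asking for an equilibrium with guaranteed payoffs is NEXP-hard in circuit games [16] and Boolean games [9], and NEXP-complete in two-player Boolean games [8]. Our simultaneous result is a voting counterpart of these theorems. Their reductions use one simultaneous choice among exponentially many actions. Our sequential result needs a different mechanism, since each voter has at most four ballots per primary and sees the result before voting again.

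We store exponentially many bits in a continuation payoff, which is determined by a sum of fractions. Encoding constraints by prime denominators is an idea of Wojtczak [20], who used it to prove strong NP-hardness of rational subset sum. Our linear programs follow the sequence form of Koller, Megiddo and von Stengel [11].

## 3 Preliminaries

### 3.1 Voting Framework

There are $m$ politicians, divided into parties $A_1,\dots,A_p$. Each party's primary selects a nominee, and the nominees contest the general election (GE). Every contest uses first-past-the-post (FPTP) with a fixed tie-breaking list. Primaries are open, and a voter may vote or abstain in each contest.

An *environment voter* has fixed primary ballots and a list of politicians. In the GE she votes for the first nominee on her list.

The two *strategic voters* are $\nu\in\{1,2\}$, and $\bar\nu$ denotes the other one. Voter $\nu$ receives utility $u_\nu(a)\in\mathbb Q$, given in binary, if politician $a$ wins the GE. She maximises expected utility. Participation costs are zero.

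### 3.2 Mixed Strategies and Timing

We treat three timing models. The first two are the mixed extensions of the models in [3].

- **Simultaneous.** A pure strategy consists of a ballot for each primary and a function from nominee tuples to GE ballots. An *equilibrium* is a mixed Nash equilibrium.
- **Sequential.** Primaries run in the order $1,\dots,p$, followed by the GE. A history is the list of nominees so far, and a strategy assigns a distribution over ballots to each history. An *equilibrium* is a subgame-perfect equilibrium (SPNE).
- **Sequential with published ballots.** This is the sequential model in which histories also record both strategic voters' ballots.

In the last two models we use the one-stage deviation principle. A profile is an SPNE exactly when, at every history, it is a Nash equilibrium of the *stage game* whose payoffs are the continuation utilities.

#### Toy Example: Two Challengers and an Incumbent

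Suppose a party nominates its incumbent unless both strategic voters back the same one of two challengers $a,b$. Both voters get $0$ from the incumbent and $1$ from either challenger. Coordinating is an equilibrium with payoff $1$. Mixing evenly is an equilibrium with payoff $1/2$.

Now hold two such primaries in sequence, with payoff $1$ if both incumbents fall and $0$ otherwise. Let the voters mix after $a$ and coordinate after $b$. In the first primary, voting for $a$ with probability $2/3$ and $b$ with probability $1/3$ is then an equilibrium, with payoff $1/3$. The reciprocal of the payoff counts the successful slates that can occur.

## 4 Computational Questions Over Mixed Equilibria

**Definition 1 (Mixed-Equilibrium Winner, MIX-WIN).**

> *Instance:* An election as in Section 3.1 and a politician $a^\star$.
>
> *Question:* Does $a^\star$ win the GE with positive probability in some equilibrium?

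### 4.1 Search Space and Running Time

**Proposition 1.** *In the simultaneous model and the model with published ballots, MIX-WIN is in NEXP. For fixed $p$ it is in NP.*

*Proof.* We guess the supports of the two strategies. They determine whether $a^\star$ wins with positive probability. It remains to decide whether an equilibrium has these supports.

*Simultaneous model.* Let $X(b)$ be the probability that voter 1 casts the primary ballot vector $b$. Let $X(b,c,\gamma)$ be the probability that she casts $b$ and her GE function maps nominee tuple $c$ to ballot $\gamma$. Mixed strategies realise exactly the nonnegative solutions of
$$\sum_b X(b)=1,\qquad \sum_\gamma X(b,c,\gamma)=X(b).$$
Define $Y$ likewise for voter 2. Expected utilities are bilinear in $(X,Y)$. By linear programming duality, $X$ is a best reply to $Y$ exactly when some dual feasible solution is tight on the support of $X$. This condition is linear in $Y$ and the dual variables. The same holds with the voters exchanged.

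*Published ballots.* Let $S_\nu(h)$ be the guessed support at history $h$, and let $h(s,t)$ be the history after ballots $s,t$. Introduce variables $Z(h)$, $\rho(h)>0$, and $\rho(h;t)>0$ for $t\in S_2(h)$. At a terminal history with winner $a$, require $Z(h)=\rho(h)u_1(a)$. Elsewhere, with $t$ ranging over $S_2(h)$, require for every ballot $s$ that
$$\sum_t\rho(h;t)=\rho(h),\qquad \rho(h(s,t))=\rho(h;t),\qquad Z(h)\ge\sum_t Z(h(s,t)).$$
The last inequality must be an equality when $s\in S_1(h)$.

A solution gives voter 2 the strategy $\rho(h;t)/\rho(h)$. Against it, all ballots in $S_1(h)$ are optimal at $h$, with value $Z(h)/\rho(h)$. Conversely, any such strategy gives a solution: let $\rho$ be the running product of voter 2's probabilities, restarted at $1$ after each ballot outside that voter's support. A symmetric system handles voter 2's incentives.

In both models we obtain weak and strict linear inequalities, of total size $(m+1)^{O(p)}$ times a polynomial in the input length. Their feasibility is decidable in time polynomial in that size. ∎

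### 4.2 Direct Elections

When $p=1$, the only nominee wins the GE. The primary is then a direct election, and the three models coincide.

**Proposition 2.** *For $p=1$, MIX-WIN is NP-complete.*

*Proof. Membership.* This is Proposition 1.

*Hardness (from Subset Sum).* Take positive integers $s_1,\dots,s_k$ and a positive target $B$. The politicians, in tie-breaking order, are $d,a^\star,f_1,\dots,f_k$. The environment casts one vote for $d$ and one for $a^\star$.

A strategic vote for $d$ therefore elects $d$. Failing that, a strategic vote for $a^\star$ elects $a^\star$. Two votes for $f_j$ elect $f_j$, and $d$ wins in all remaining cases. The utility pairs $(u_1,u_2)$ are $(0,0)$ for $d$, $(1/B,-1/k)$ for $a^\star$, and $(1/s_j,1)$ for $f_j$.

Suppose $a^\star$ can win in an equilibrium $(x,y)$. Then neither voter always votes for $d$. Voter 2 can secure $0$, so she never votes for $a^\star$, and hence $x(a^\star)>0$. Consequently she never abstains, and she votes for $f_j$ only if $x(f_j)>0$. Let $J=\{j:y(f_j)>0\}$. Voter 1's indifference gives $y(f_j)/s_j=(1-y(d))/B$ for $j\in J$. Since $\sum_{j\in J}y(f_j)=1-y(d)>0$, we get $\sum_{j\in J}s_j=B$.

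Conversely, given such a set $J$, put $x(a^\star)=1/2$, and put $x(f_j)=1/(2|J|)$ and $y(f_j)=s_j/B$ for $j\in J$. Each ballot in voter 1's support yields $1/B$. Each ballot in voter 2's support yields $1/(2|J|)-1/(2k)\ge0$. All other ballots yield at most $0$, so this is an equilibrium. ∎

## 5 Complexity Under Many Primaries

The toy example suggests that a chain of primaries can add exponentially many numbers. We first isolate a hard arithmetic problem and then realise it as an election.

### 5.1 Sums of Capped Fractions

**Definition 2 (Capped Fraction Sum, CFS).**

> *Instance:* A positive integer $N$ in binary, and a Boolean circuit computing an integer $R(i,\beta,g)\ge0$ from $i\in\{0,1\}^{n_1}$, $\beta\in\{0,1\}$ and $g\in\{0,1\}^{n_2}$.
>
> *Question:* Are there bits $\beta_i$ and integers $0\le r_{i,g}\le R(i,\beta_i,g)$ with
> $$\sum_{i,g}\frac{r_{i,g}}{r_{i,g}+1}=N\,?$$

We call a choice of the $\beta_i$ and $r_{i,g}$ a *selection*, and the sum its *weight*. A pair $(i,g)$ is a *slot*, and $R(i,\beta_i,g)$ is its *cap*.

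**Lemma 3.** *CFS is NEXP-hard.*

*Proof.* We use three published facts.

1. Succinct 3-SAT, in which a circuit outputs the literals of each clause from its index, is NEXP-complete [13, 14].
2. There is a prime between $t^3$ and $(t+1)^3$ for every sufficiently large integer $t$ [10].
3. Primality is decidable in polynomial time [1].

**Equations.** Given a succinct formula, introduce a $0/1$ unknown $[\ell]$ for each literal, with $[\ell]+[\neg\ell]=1$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add six unknowns and the equations
$$t_1+t_2+t_3=1,\qquad t_k+t'_k+[\neg\ell_k]=1\quad(k=1,2,3).$$
These can be met exactly when the clause is true. Pad with unused unknowns and repeated equations. We obtain $K=2^n$, larger than any prescribed constant, and a circuit $E$ with one output bit, such that the formula is satisfiable exactly when some bits $\beta_0,\dots,\beta_{K-1}$ satisfy
$$k_j:=\sum_{i<K}E(i,j)\beta_i=1\qquad\text{for all }0\le j<K.\tag{1}$$

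**Slots.** Put $M=64K^2$ and $Q=M^3$. Let $I_j$ be the set of integers in $[(M+j)^3,(M+j+1)^3)$, and let $I=\bigcup_{j<K}I_j$. Each $I_j$ contains a prime. Also $(M+K)^3<2Q$ and $|I|<5KM^2$. Let $\chi_q$ be $1$ if $q$ is prime and $0$ otherwise.

Say that a slot has *denominator* $t$ if its cap is $t-1$. When filled to its cap, it contributes $1-1/t$. For each $j$ and each $q\in I_j$, create the following slots.

- Every $i<K$ gets two slots. Their denominators are $q-1$ and $q+1$ if $\chi_qE(i,j)\beta_i=1$. Otherwise both are $q$.
- The extra index $i=K$, whatever its bit, gets $q-1-\chi_q$ slots of denominator $q-1$, then $q-2K+2\chi_q$ slots of denominator $q$, and $q+1-\chi_q$ slots of denominator $q+1$.

The string $g$ encodes $q$ and a counter, and all unused slots have cap $0$. Set $N=\sum_{q\in I}(3q-3)$. Both $N$ and a circuit for $R$ are computable in polynomial time.

**Full selections.** Write
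$$\omega_q=\frac1{q-1}-\frac2q+\frac1{q+1}=\frac{2}{(q-1)q(q+1)}.$$
Each $q\in I_j$ has $3q$ slots. The reciprocals of their denominators sum to
$$\Bigl(\frac{2K}q+\chi_qk_j\omega_q\Bigr)+\Bigl(3-\frac{2K}q-\chi_q\omega_q\Bigr)=3+\chi_q(k_j-1)\omega_q .$$
If all slots are filled to their caps, the weight is therefore $N-D$, where
$$D=\sum_{j<K}\ \sum_{q\in I_j\text{ prime}}(k_j-1)\,\omega_q,\qquad |D|\le K\cdot5KM^2\cdot\frac3{Q^3}<\frac1{4Q^2}.$$

**Correctness.** A solution of (1) gives $D=0$, and hence a selection of weight $N$.

Conversely, take a selection of weight $N$. Leaving a slot of denominator $t$ below its cap loses at least $1/(t(t-1))>1/(4Q^2)>|D|$. So every slot is full and $D=0$.

Suppose some $k_j\ne1$, and let $q$ be the largest prime whose term in $D$ is nonzero. Its numerator has absolute value at most $2K<q$, so $q$ divides its reduced denominator. Every other nonzero term belongs to an odd prime $q'\le q-2$, and its denominator $(q'-1)q'(q'+1)$ is coprime to $q$. Thus $D\neq0$, a contradiction. So (1) holds. ∎

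### 5.2 Equilibrium Winners

**Theorem 4 (NEXP-completeness of MIX-WIN).** *With two strategic voters, zero costs, and at most three politicians per party, MIX-WIN is NEXP-complete in each of the three timing models. For every fixed rational $\varepsilon\in(0,1)$, it is NEXP-hard to distinguish the following cases:*

1. *$a^\star$ wins with probability $1-\varepsilon$ in some equilibrium;*
2. *$a^\star$ wins with probability $0$ in every Nash equilibrium.*

*In the two sequential models, the equilibrium in case 1 can be required to use no ballot that is weakly dominated in its stage game.*

*Proof. Membership.* Proposition 1 covers two of the models. Lemma 7 in Appendix A covers the third.

*Hardness (from CFS).* One election serves for all three models.

Take a circuit that tests $t<R(i,\beta,g)$, where $t$ has as many bits as the output of $R$. Introducing a variable for each gate [19] turns it into a CNF formula $\varphi(i,\beta,g,z)$, where $z$ consists of $t$ and the gate variables. For each $(i,\beta,g)$, exactly $R(i,\beta,g)$ strings $z$ satisfy $\varphi$. Number the variables $x_1,\dots,x_L$ in the order $i,\beta,g,z$. Let $\mu$ be the number of clauses, and put $\lambda=n_1+1+n_2$.

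**Politicians.** The parties, in calendar order, are
$$\{o,e_1\},\quad\{a^\star,e_2\},\quad\{d_k,x_k,\neg x_k\}\ \ (k=1,\dots,L),\quad\{x_\top\},\quad\{x_\bot\}.$$
Call $o,a^\star,d_1,\dots,d_L$ the *incumbents* and their party colleagues the *challengers*.

**Primaries.** One environment voter votes for every incumbent, and the others abstain. Ties favour incumbents. A challenger is therefore nominated exactly when both strategic voters vote for her.

**GE voters.** Every environment list begins with $o,a^\star,d_1,\dots,d_L$. There are $6\mu+3$ lists that continue with $x_\top$, and $6\mu$ that continue with $x_\bot$. For each clause, six further lists continue with its literals and then $x_\bot$.

If any incumbent is nominated, the earliest one receives all environment votes. Otherwise the nominees spell an assignment. Then $x_\top$ receives $6\mu+3$ votes, each literal at most $6\mu$, and $x_\bot$ receives $6\mu$ plus six per false clause. So $x_\top$ leads if $\varphi$ holds, and $x_\bot$ leads if it does not. The lead is always at least three, so strategic GE ballots never matter.

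**Utilities.** Put $\delta=\varepsilon2^{-L}$. Politicians missing from the table never win and have utility $0$.

| Winner | $u_1$ | $u_2$ |
|---|---|---|
| $o$ | $-1$ | $\delta$ |
| $a^\star$ | $-1+1/N$ | $0$ |
| $d_k$, for a bit of $i$ or $g$ | $-1$ | $0$ |
| $d_k$, for the bit $\beta$ | $-1$ | $-1$ |
| $d_k$, for a bit of $z$ | $0$ | $0$ |
| $x_\bot$ | $0$ | $0$ |
| $x_\top$ | $1$ | $1$ |

The construction takes polynomial time.

**Admissible sets.** Call a nonempty set $T\subseteq\{0,1\}^L$ *admissible* if its members satisfy $\varphi$ and members with the same $i$ have the same $\beta$. Let $r_{i,g}$ count its members with given $i$ and $g$, and put $W(T)=\sum r_{i,g}/(r_{i,g}+1)$. The CFS instance is positive exactly when some admissible $T$ has $W(T)=N$.

Fix an admissible $T$. For a prefix $\sigma$ of a member of $T$, let $T_\sigma$ be the set of members extending $\sigma$. Define
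$$V_2(\sigma)=\frac1{|T_\sigma|},\qquad V_1(\sigma)=\begin{cases}-1+1/W(T_\sigma)&\text{if }|\sigma|\le\lambda,\\ 1/|T_\sigma|&\text{if }|\sigma|\ge\lambda.\end{cases}$$
The two cases agree at length $\lambda$, because $-1+(r+1)/r=1/r$. Both functions equal $1$ on $T$.

Let $|\sigma|=k-1<L$, and let $S(\sigma)$ be the set of bits $c$ for which $\sigma c$ is again such a prefix. For both voters,
$$\frac1{V_\nu(\sigma)-u_\nu(d_k)}=\sum_{c\in S(\sigma)}\frac1{V_\nu(\sigma c)-u_\nu(d_k)},\tag{2}$$
and all the denominators are positive. Indeed, at the bit $\beta$ the set $S(\sigma)$ is a singleton and $T_{\sigma c}=T_\sigma$. For voter 1 at a bit of $i$ or $g$, equation (2) says $W(T_\sigma)=\sum_cW(T_{\sigma c})$, which holds because the sets $T_{\sigma c}$ use disjoint slots. In every other case it says $|T_\sigma|=\sum_c|T_{\sigma c}|$.

**Live histories.** A history of contested primaries is *live* if every nominee in it is a challenger. We identify $x_k,\neg x_k$ with the bits $1,0$ and abbreviate the live history $e_1e_2\sigma$ to $\sigma$. Thus the empty string $\varnothing$ stands for $e_1e_2$.

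**Correctness ($\Rightarrow$).** Suppose $T$ is admissible and $W(T)=N$. In either sequential model, prescribe the following play.

- In the first primary, both voters vote for $e_1$.
- After $e_1$, voter 2 votes for $e_2$. Voter 1 votes for $e_2$ with probability $\varepsilon$ and for $a^\star$ otherwise.
- At a prefix $\sigma$ of a member of $T$ with $|\sigma|=k-1<L$, voter $\bar\nu$ votes for $c\in S(\sigma)$ with probability
$$\frac{V_\nu(\sigma)-u_\nu(d_k)}{V_\nu(\sigma c)-u_\nu(d_k)}.$$

These probabilities sum to one by (2). At every other history, working backwards, choose a stage equilibrium that uses no weakly dominated ballot. Every finite game has one, for example a trembling-hand perfect equilibrium [18].

By backward induction, each ballot in $S(\sigma)$ gives voter $\nu$ utility $V_\nu(\sigma)$ at $\sigma$. Every other ballot gives her $u_\nu(d_k)<V_\nu(\sigma)$. After $e_1$, voter 1 is indifferent because $V_1(\varnothing)=u_1(a^\star)$, while voter 2 gets $\varepsilon/|T|$ from $e_2$ and $0$ otherwise. In the first primary, continuing is worth $-1+1/N>u_1(o)$ to voter 1. It is worth $\varepsilon/|T|>\delta$ to voter 2, since $|T|\le2^{L-1}$.

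The profile is thus an SPNE, and $a^\star$ wins with probability $1-\varepsilon$. After $e_1$, all of voter 1's ballots give her the same payoff whatever voter 2 does. Every other prescribed ballot is the unique best reply to the same ballot of the other voter. So none is weakly dominated.

For the simultaneous model we use Kuhn's conversion [12]. Each voter draws all her ballots in advance by the three rules above, as if the other voter always matched her. She abstains where no rule applies. The winner depends only on the ballots up to the first primary that an incumbent wins. Hence any ballot vector produces the same distribution of winners against this mixed strategy as against the sequential strategy. We obtain a Nash equilibrium with the same outcome distribution.

**Correctness ($\Leftarrow$).** Fix a Nash equilibrium, in any of the three models, in which $a^\star$ wins with positive probability. Call a live history *reached* if it has positive probability. For such a history $h$, let $U_\nu(h)$ be voter $\nu$'s conditional expected utility and $\pi_\nu(\cdot\mid h)$ the conditional distribution of her next ballot.

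The two next ballots are independent given $h$. In the simultaneous model, this is because $h$ occurs exactly when each voter's own earlier ballots spell $h$. Let $d$ be the incumbent in the next primary. A ballot for a challenger $c$ in voter $\nu$'s support has conditional utility
$$u_\nu(d)+\pi_{\bar\nu}(c\mid h)\bigl(U_\nu(hc)-u_\nu(d)\bigr),\tag{3}$$
where the second term is zero if $\pi_{\bar\nu}(c\mid h)=0$. Abstaining or voting for $d$ yields $u_\nu(d)$.

A voter can revise her remaining play just on the event that her earlier ballots spell $h$. Such a revision affects the winner only when $h$ occurs. Equilibrium therefore implies:

> (E) Every ballot in the support of $\pi_\nu(\cdot\mid h)$ has conditional utility $U_\nu(h)$, and $U_\nu(h)\ge u_\nu(d)$.

*Step 1: the first two primaries.* Since $a^\star$ can win, $e_1$ is reached. By (E) and (3) in the first primary, $U_2(e_1)\ge\delta>0=u_2(a^\star)$. So after $e_1$, voter 2 always votes for $e_2$, the history $\varnothing$ is reached, and $U_2(\varnothing)>0$. Since $a^\star$ can win, voter 1 mixes between $e_2$ and another ballot. By (E),
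$$U_1(\varnothing)=-1+1/N.\tag{4}$$

*Step 2: the reached assignments form an admissible set.* Let $\sigma$ be reached, with $|\sigma|=k-1<L$ and $U_2(\sigma)>0$. We have $u_2(d_k)\le0$. By (E), every ballot $c$ in voter 2's support is therefore a challenger with $\pi_1(c\mid\sigma)>0$, and
$$U_2(\sigma)-u_2(d_k)=\pi_1(c\mid\sigma)\bigl(U_2(\sigma c)-u_2(d_k)\bigr).\tag{5}$$
Thus $\sigma c$ is reached exactly when $c$ is in voter 2's support, and then $U_2(\sigma c)\ge U_2(\sigma)>0$.

By induction, $U_2$ is positive at every reached string, and every reached string extends to a reached string of length $L$. Let $T$ be the set of reached strings of length $L$. They satisfy $\varphi$, because $u_2(x_\bot)=0$.

At the bit $\beta$, the left side of (5) exceeds $1$ and the bracket is at most $2$. So $\pi_1(c\mid\sigma)>1/2$, which at most one $c$ can satisfy. Hence $T$ is admissible.

*Step 3: the payoffs.* We show by backward induction that $U_\nu=V_\nu$ on reached strings, with $V_\nu$ defined from this $T$. Both equal $1$ on $T$. Let $\sigma$ be reached, with $|\sigma|=k-1<L$.

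By Step 2, voter 2's support is $S(\sigma)$, and voter 1's support contains it. Each $c\in S(\sigma)$ gives voter 1 more than $u_1(d_k)$, because $U_1(\sigma c)=V_1(\sigma c)>u_1(d_k)$. Every other ballot gives her exactly $u_1(d_k)$. So her support is also $S(\sigma)$. By (E) and (3),
$$\pi_{\bar\nu}(c\mid\sigma)=\frac{U_\nu(\sigma)-u_\nu(d_k)}{V_\nu(\sigma c)-u_\nu(d_k)}\qquad\text{for }c\in S(\sigma).$$
These probabilities sum to one, so (2) gives $U_\nu(\sigma)=V_\nu(\sigma)$.

Finally, (4) now reads $-1+1/W(T)=-1+1/N$. Hence $W(T)=N$ and the CFS instance is positive. ∎

**Corollary 5 (An unconditional lower bound).** *In each timing model, MIX-WIN on the elections of Theorem 4 is not in NP, and it does not reduce to MIX-WIN for direct elections. For some $\alpha>0$, no deterministic algorithm decides it in time $O(2^{\ell^\alpha})$ on inputs of length $\ell$.*

*Proof.* The first two claims follow from $\mathrm{NP}\ne\mathrm{NEXP}$ and Proposition 2. For the last, take a language in EXP that is not decidable in time $O(2^\ell)$. It reduces to MIX-WIN with output length $O(\ell^c)$ for some $c\geq1$, so $\alpha=1/(2c)$ works. ∎

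### 5.3 Exact vs. Approximate Equilibria

Depth-first search does not evaluate our election in polynomial space, because a single value $V_1(\sigma)$ can need exponentially many bits. The search does work when values are short or may be rounded. An *$\eta$-SPNE* is a profile in which no voter can gain more than $\eta$ in any subgame.

**Proposition 6.** *In both sequential models, MIX-WIN restricted to pure SPNE is in PSPACE. Moreover, given rationals $\theta$ and $\eta>0$ in binary, a polynomial-space algorithm accepts if some SPNE elects $a^\star$ with probability at least $\theta$, and rejects if no $\eta$-SPNE elects her with probability at least $\theta-\eta$.*

*Proof.* There are $P=p+1$ stages. Put $\gamma=\eta/(3P^2)$. We label histories by triples that represent the two utilities and the winning probability of $a^\star$. Labels and mixed ballots lie on a bounded grid with polynomially many bits.

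A terminal label is *certified* if it is within $\gamma$ of the true triple. Any other label is certified if there are mixed ballots and certified labels for the children such that:

- the label is within $\gamma$ of the expected label of the child; and
- neither voter can raise her coordinate of that expectation by more than $\gamma$.

Each history has polynomially many children, so certification is decidable recursively in polynomial space. Accept if some certified root label has last coordinate at least $\theta-\gamma$.

On a fine enough grid, rounding an exact SPNE gives certified labels. Conversely, certified labels define a profile whose true triples are within $(j+1)\gamma$ of the labels when $j$ stages remain. A one-stage deviation then gains at most $(2P+1)\gamma$, and any deviation gains at most $P(2P+1)\gamma\le\eta$. The winning probability is at least $\theta-(P+2)\gamma\ge\theta-\eta$.

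For pure SPNE, use pure ballots, $\gamma=0$ and $\theta=1$, with the exact triples of the $m$ possible winners as labels. ∎

**Summary.** For two strategic voters and zero costs:

| Election | Equilibrium | Winner problem |
|---|---|---|
| Direct | exact mixed | NP-complete |
| Sequential primaries | pure, or approximate as in Proposition 6 | in PSPACE |
| Sequential primaries, parties of size at most 3 | exact mixed | NEXP-complete |
| Sequential primaries, published ballots | exact mixed | NEXP-complete |
| Simultaneous primaries | exact mixed | NEXP-complete |

## 6 Conclusion

With two strategic voters, recognising exact mixed-equilibrium winners is provably harder in primaries than in a direct election. The difficulty comes from repeated attempts to coordinate against an incumbent. It persists whether the primaries are held together or in sequence, and whether or not ballots are published.

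The lower bound is a worst-case statement. It uses a growing number of parties and an exact indifference. By Proposition 6, its sequential form does not extend to inverse-exponential precision unless $\mathrm{PSPACE}=\mathrm{NEXP}$.

## 7 Future Work

*More voters and larger parties.* Our upper bounds separate the two voters' incentive constraints. We do not determine the exact complexity for three or more strategic voters. For larger parties with only nominees observed, we have the lower bound but no matching upper bound.

*Restricted preferences and costs.* It remains open whether NEXP-hardness survives spatial preferences or strictly positive participation costs.

## A Membership When Only Nominees Are Observed

Here different ballot pairs with the same nominee must share one continuation value, so the linear system of Proposition 1 does not apply.

**Lemma 7.** *In the sequential model with at most three politicians per party, MIX-WIN is in NEXP.*

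*Proof.* Guess supports $S_1(h),S_2(h)$ at all histories, and check that they give $a^\star$ positive probability. The equilibrium conditions split into two independent problems, one per voter.

Voter 1's problem asks for a strategy of voter 2 with supports $S_2(h)$ against which every ballot in $S_1(h)$ is optimal at every $h$. Working backwards, and making a constant-size extra guess at each history, we compute the set $X_h$ of values that voter 1 can then have at $h$. We show that $X_h$ is an interval with rational endpoints, and we record which endpoints it contains. We accept if all these intervals, and those for voter 2, are nonempty.

At the GE the payoffs are constants, and linear programming gives $X_h$.

At a primary, let $d$ be the nominee when both strategic voters abstain. A vote for $d$ guarantees her nomination. Call another politician *strong* if one vote nominates her when the other voter abstains, and *weak* if exactly two are needed. Votes for anyone else count as abstentions.

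Name the strong or weak politicians $a,b$, omitting the terms for any that are absent. The children's values $w_d,w_a,w_b$ range independently over their intervals. Let $v$ be the value at $h$ and $y$ be voter 2's mixed ballot. Write $\langle\pi;s,t\rangle=\pi s+(1-\pi)t$.

*Case 1: some politician is strong.* Let $a$ be strong. If both are, let $a$ be the one who wins when each gets one strategic vote. Describe $y$ by the probability $\pi_1$ of $d$, the probability $\pi_2$ of $a$ given not $d$, and the probability $\pi_3$ of $b$ given neither. Set undefined probabilities to $0$. The support makes each $\pi_j$ equal to $0$, equal to $1$, or free in $(0,1)$.

Voting for $d$ yields $w_d$, and voting for $a$ yields $\langle\pi_1;w_d,w_a\rangle$. Abstaining and voting for $b$ yield $\langle\pi_1;w_d,\langle\pi_2;w_a,z\rangle\rangle$ with $z=z_0$ and $z=z_b$ respectively, where
$$(z_0,z_b)=\begin{cases}(\langle\pi_3;w_b,w_d\rangle,\ w_b)&\text{if $b$ is strong},\\ (w_d,\ \langle\pi_3;w_b,w_d\rangle)&\text{if $b$ is weak}.\end{cases}$$
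If $b$ is absent, put $z_0=z_b=w_d$. Then
$$z'=\langle\pi_2;w_a,\max(z_0,z_b)\rangle,\qquad v=\langle\pi_1;w_d,\max(w_d,w_a,z')\rangle,$$
where the first equation defines $z'$.

Guess the weak order of $w_d,w_a,w_b,z_0,z_b,z',v$. Together with $S_2(h)$, it determines which ballots are optimal. Each $\pi_j$ occurs in at most one of the equations defining $z_0,z_b,z',v$. An equation $r=\langle\pi;s,t\rangle$ has a solution $\pi\in(0,1)$ exactly when $r$ lies strictly between $s$ and $t$ or all three are equal. So feasibility depends only on the guessed order. Eliminating all variables but $v$ from the order constraints and the children's intervals leaves an interval whose endpoints are endpoints of the children.

*Case 2: no politician is strong.* With $\Delta_c=w_c-w_d$, we have
$$v-w_d=\max(0,\ y_a\Delta_a,\ y_b\Delta_b).$$
Guess the signs of $\Delta_a$ and $\Delta_b$. If at most one term of the maximum is positive, feasibility depends only on the weak order of $w_d,w_a,w_b,v$, and we proceed as in Case 1.

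Otherwise $y_a,y_b,\Delta_a,\Delta_b>0$, and we need $S_1(h)\subseteq\{a,b\}$. Put
$$H(w)=w_d+\frac{\Delta_a\Delta_b}{\Delta_a+\Delta_b}.$$
Up to exchanging $a$ and $b$, eliminating $y$ gives exactly these conditions:

| | $S_2(h)=\{a,b\}$ | $S_2(h)\supsetneq\{a,b\}$ |
|---|---|---|
| $S_1(h)=\{a,b\}$ | $v=H(w)$ | $w_d<v<H(w)$ |
| $S_1(h)=\{a\}$ | $H(w)\le v<w_a$ | $w_d<v<w_a$ |

Let $F$ be the set of $w$ in the product of the children's intervals with $w_a,w_b>w_d$. Reject if it is empty. The set $F$ is convex and closed under coordinatewise minima and maxima. Its closure therefore has a least point $w^-$ and a greatest point $w^+$, and their coordinates are endpoints of the children.

The function $H$ is continuous and strictly increasing in each coordinate on $F$. It extends continuously to the closure by $H=w_d$ when $\Delta_a\Delta_b=0$. Hence $H(F)$ is the interval from $H(w^-)$ to $H(w^+)$, and it contains an endpoint exactly when the corresponding point lies in $F$. In every cell of the table, $X_h$ is thus the interval from the lower bound at $w^-$ to the upper bound at $w^+$. An endpoint belongs to $X_h$ exactly when its bound is non-strict and the corresponding point lies in $F$.

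In both cases each endpoint is a child's endpoint or $H$ applied to three of them. Bit lengths grow by at most a constant factor per primary, and there are exponentially many histories. The whole computation takes exponential time. ∎
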